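# Repeated Extractions in Fence-Free Work-Stealing: A Tight Trade-off with Step Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

FIFO work-stealing with *weak multiplicity*, introduced by Castañeda and Piña, lets each of $n$ processes extract a task at most once. It has a fence-free Read/Write algorithm with constant step complexity. In that algorithm, however, all $n$ processes can extract the same task one after another. The stronger relaxation, *multiplicity*, allows only concurrent operations to share a task.

This paper studies the guarantees in between. The *repetition number* of an algorithm is the largest number of pairwise non-concurrent operations that can extract one task. We show that, for every $2\le k\le n$, the optimal worst-case step complexity of deterministic fence-free Read/Write algorithms with repetition number at most $k$ is $\Theta(1+\log(n/k))$. The algorithm uses infinite arrays, and its cost is independent of the number of tasks. The lower bound allows any number of registers of unbounded size, and it also holds with a constant number of fences among the writes.

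For deterministic algorithms that use Read, Write and Swap with arbitrary fences, we prove the weaker bound $\Omega(\log\log(n/k))$. Thus every constant-step algorithm built from these instructions has repetition number $\Theta(n)$.

## 1 Introduction

**Context.** A work-stealing object stores the tasks of one process, its *owner*. The owner inserts tasks with Put and extracts them with Take. The other processes, the *thieves*, extract them with Steal. An exact implementation needs Read-After-Write patterns or Read-Modify-Write instructions [3]. This has motivated relaxations in which a task may be extracted several times [15].

Castañeda and Piña [6] gave two FIFO relaxations that avoid both mechanisms in all operations. With *multiplicity*, the operations that extract a task must be pairwise concurrent. Their algorithm for it, WS-MULT, keeps the head of the queue in a MaxRegister and takes $O(\log m)$ steps, where $m$ bounds the number of tasks. With *weak multiplicity*, the operations need only belong to different processes. Their algorithm for it, WS-WMULT, keeps the head in an ordinary register. It is fence-free, takes $O(1)$ steps, and is exact in sequential executions.

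The ordinary register has a cost. Suppose that there are two tasks, and that all $n$ processes pause while extracting the first, just before writing 2 to the head. Now let each process in turn finish its operation and perform another. Each of them reads 2 from the head, so the second task is extracted $n$ times by operations that do not overlap.

Could a better constant-step algorithm reduce this number to 2, or at least to $o(n)$? More generally, how many steps does it take to reduce it to $k$?

**Contributions.** We call the largest number of pairwise non-concurrent extractions of one task the *repetition number* of an algorithm. All our results concern deterministic algorithms for FIFO work-stealing with weak multiplicity, and worst-case step complexity.

First, for every $2\le k\le n$, we give a fence-free Read/Write algorithm with repetition number at most $k$ that takes at most $\lceil\log(n/(k-1))\rceil+6$ steps (Theorem 3.1). It uses infinite arrays. In sequential executions it is exact and takes at most five steps.

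Second, if Steal takes at most $t$ Read, Write and Swap steps, with any fences, then the repetition number is at least $(n-1)/2^{4t2^t}$ (Theorem 4.1). Hence the repetition number of WS-WMULT is optimal, up to a constant factor, among constant-step algorithms that use these instructions.

Our main result concerns a Steal that performs at most $t$ reads followed by at most $w\le t$ batches of writes, where the writes within a batch are unordered. The repetition number is then at least $n/2^{O(tw)}$ (Theorem 5.1). Fence-free algorithms are the case $w=1$, so our algorithm is asymptotically optimal for every $k\ge 2$.

| Form of Steal | Steps needed for repetition number $k\ge2$ |
|---|---|
| Reads, then $O(1)$ batches of writes (includes fence-free) | $\Theta(1+\log(n/k))$ |
| Reads, then writes in a prescribed order | $\Omega(\sqrt{\log(n/k)})$ |
| Read, Write and Swap, with any fences | $\Omega(\log\log(n/k))$ |

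We do not know whether the last two rows are tight.

**Related Work.** Multiplicity was introduced for queues and stacks by Castañeda, Rajsbaum and Raynal [7]. Tran and Talmage [16] prove lower bounds for queues with multiplicity in message-passing systems. Castañeda, Chockler, Dongol and Lahav [5] study which fences such objects need on weak memory. The stuttering relaxation of Henzinger et al. [10] also bounds how often an item is returned, but under weak multiplicity a task may reappear after many later tasks have been extracted. We know of no earlier step lower bound for weak multiplicity with a bounded repetition number.

The closest technique is the perturbation method of Jayanti, Tan and Toueg [14], which builds on the covering arguments of Burns and Lynch [4]. Aspnes, Censor-Hillel, Attiya and Hendler [2] adapted it to restricted-use objects. Arguments of this kind give bounds for MaxRegisters [1], approximate objects [9] and exact queues [17]. They make one reader return an outdated answer, which contradicts the specification.

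Here one outdated answer is legal. We need many, from operations that run one after another and can leave information for their successors. The answer differs too: reading an $m$-valued MaxRegister takes at least $\min\{\lceil\log m\rceil,n-1\}$ steps [1], whereas repetition number 2 costs $O(\log n)$ steps for any number of tasks. If processes were anonymous, the clones of Fich, Herlihy and Shavit [8] could restore the same memory contents repeatedly. With identifiers, different delayed writes may carry different values and lead readers to different registers. This is the main difficulty in Section 5.

We borrow three ideas. Progress is measured lexicographically along a reader's path, as in [2]. Writers are stopped at random points, as in the randomized lower bound of [1]. In Section 4, a response is bounded by counting the operations that influenced it, as in Jayanti's argument [13].

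**Organization.** Section 2 gives the model and the definitions. Section 3 presents the algorithm. Section 4 proves the lower bound for Read, Write and Swap, and Section 5 proves the tight bound. Section 6 discusses what remains open.

## 2 Preliminaries

**Model of Computation.** There are $n\ge2$ asynchronous processes $p_0,\dots,p_{n-1}$, and $p_0$ is the owner. A *step* is an atomic instruction on a shared base object. A *register* supports Read and Write. In Section 4, objects also support Swap, which stores its argument and returns the previous value. The number and size of base objects are unrestricted. Processes are deterministic, know their indices, and keep local state between operations. An algorithm whose operations take a bounded number of steps is wait-free [11]. Logarithms are in base 2.

An operation has *shape* $(t,w)$ if it performs at most $t$ reads, then at most $w$ *batches* of writes, and then returns.

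- Each register read is determined by the local state and the values read so far. The batches and the response are determined once the reads end.
- A batch is a finite set of writes to distinct registers, written in braces in pseudocode.
- Batches are executed in order. The scheduler chooses the order of the writes within a batch, and it may interleave them with the steps of other processes.

In [6], an operation is *fence-free* if the only ordering it needs comes from the dependence of its steps on values it has read. Such an operation has no Read-After-Write pattern and does not order its writes. Accordingly, by a fence-free Read/Write operation we mean one of shape $(t,1)$ for some $t$. Each fence between writes adds a batch.

As in [6], all writes of an operation take effect before it returns. On weak memory, this may itself require a fence at the operation boundary [5].

**Correctness Conditions.** Two operations are *concurrent* if neither returns before the other is invoked. An algorithm is *linearizable* [12] if, in every finite execution, the completed operations and some pending ones can be arranged in a sequence that obeys the specification and preserves the order of non-concurrent operations.

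We number tasks in order of insertion, and call a Take or a Steal an *extraction*. The following is the specification of [6], written with indices in place of strings.

**Definition 2.1 (FIFO work-stealing with weak multiplicity).** A state consists of the number $m$ of inserted tasks, initially 0, and integers $r_0,\dots,r_{n-1}$, initially 1. Let $H=\max_i r_i$. A Put increments $m$. An extraction by $p_i$ chooses any $j$ with $r_i\le j\le H$.

1. If $j\le m$, it returns task $j$ and sets $r_i$ to $j+1$.
2. If $j=m+1$, it returns empty and sets $r_i$ to $j$.

Note that $H$ never decreases, that $H\le m+1$, and that no process extracts a task twice. An algorithm is *sequentially-exact* if it behaves as an ordinary FIFO queue in all executions without concurrent operations.

**Definition 2.2 (Repetition number).** The repetition number of an algorithm is the largest $k$ such that, in some execution, $k$ pairwise non-concurrent operations return the same task.

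The repetition number is at most $n$ under weak multiplicity, and it is 1 under multiplicity.

The lower bounds use only *simple executions*. In these, the owner inserts $n$ tasks and stops, and afterwards each thief invokes at most one Steal. The next lemma is the only correctness property they need. In particular, they do not assume sequential exactness.

**Lemma 2.3.** Consider a simple execution of a linearizable algorithm for Definition 2.1 in which all operations are complete. No Steal returns empty, and the set of tasks returned is $\{1,\dots,j\}$ for some $j\ge0$.

*Proof.* In a linearization, $H$ starts at 1 and grows by at most one per Steal. There are at most $n-1$ Steals, so $H\le n=m$ and none returns empty. A Steal returns a task that is at most $H$, and $H$ grows exactly when task $H$ is returned. ∎

## 3 Work-Stealing with Few Repetitions

Figure 1 shows the algorithm WS-REP, which has an integer parameter $g\ge1$. It extends WS-WMULT with one bit per task, set when the task is extracted.

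The register *Head* may be outdated, so an extraction uses it only as a starting point $h$. It looks for an unmarked position in $[h,h+g]$ by binary search. If both ends of the interval are marked, it abandons the search and returns an old task whose number is congruent to its own index modulo $g$. Few processes can obtain any given task in this way.

```
Shared variables:
    Head: register, initially 1
    Tasks[1,2,...]: registers, initially ⊥
    Done[1,2,...]: registers, initially 0
Persistent local variables:
    tail ← 0 (owner);  head ← 1 (every process)

Operation Put(x):
(01) tail ← tail + 1
(02) Tasks[tail].Write(x);  return true

Operation Take() or Steal(), code for p_i:
(03) h ← max{head, Head.Read()}
(04) if Done[h].Read() = 0 then j ← h
(05) else if Done[h+g].Read() = 0 then
(06)     lo ← h;  j ← h + g
(07)     while j − lo > 1 do
(08)         mid ← ⌊(lo + j)/2⌋
(09)         if Done[mid].Read() = 1 then lo ← mid else j ← mid
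(10) else
(11)     j ← the integer in [h, h+g) congruent to i modulo g
(12)     x ← Tasks[j].Read();  head ← j + 1;  return x
(13) x ← Tasks[j].Read()
(14) if x = ⊥ then (head ← j;  return empty)
(15) {Done[j].Write(1), Head.Write(j+1)}
(16) head ← j + 1;  return x
```
*Figure 1: The algorithm WS-REP.*

**Theorem 3.1.** Let $2\le k\le n$ and $g=\lceil n/(k-1)\rceil$. WS-REP is a linearizable, sequentially-exact, fence-free Read/Write algorithm for FIFO work-stealing with weak multiplicity. Its repetition number is at most $k$. Put takes one step. An extraction takes at most $\lceil\log(n/(k-1))\rceil+6$ steps, and at most five in a sequential execution.

*Proof.* An extraction performs at most $\lceil\log g\rceil+4$ reads, followed by at most one batch of two writes. Since $\lceil\log g\rceil=\lceil\log(n/(k-1))\rceil$, this gives the step bound and fence-freedom.

Linearize each operation at its access to *Tasks*. We show by induction on the execution that the resulting sequence obeys Definition 2.1, that $r_i$ equals the variable *head* of $p_i$ between its operations, and that
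$$\mathit{Head}\le H,\qquad \mathit{Done}[j]=1\ \Longrightarrow\ j<H .$$
Line 15 preserves these two properties, because it comes after the linearization point that sets $r_i=j+1$.

Consider an extraction by $p_i$ at its linearization point. In every branch, $j\ge h\ge r_i$. Also $j\le H$:

- If $j$ was set in Line 04, then $j=h\le H$.
- If $j$ was found by the search, then the operation read 1 from $\mathit{Done}[j-1]$, so $j\le H$.
- If $j$ was set in Line 11, then $j<h+g<H$. In particular, $j\le m$.

Moreover, $\mathit{Tasks}[j]\neq\bot$ exactly when $j\le m$. The response and the new value of *head* therefore agree with Definition 2.1.

In a sequential execution, induction shows that between operations $\mathit{Head}=H$ and exactly the positions below $H$ are marked. Each extraction thus chooses $j=H$ in Line 04. It behaves as in a FIFO queue and takes at most five steps.

Finally, fix a task $j$. An operation that returns it in Line 16 reads 0 from $\mathit{Done}[j]$ and writes 1 there before returning. Any two such operations are therefore concurrent. An operation that returns it in Line 12 belongs to a process $p_i$ with $i\equiv j\pmod g$. There are at most $\lceil n/g\rceil\le k-1$ such processes, and each extracts the task at most once. Hence at most $k$ pairwise non-concurrent operations return it. ∎

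## 4 Constant Step Complexity Forces Linearly Many Repetitions

Both lower bounds construct many non-concurrent Steals that all return tasks with small numbers. Some task is then returned many times.

In this section, each thief that may take part in the final sequence has its own delayed writes. We try to run these thieves one after another. If one of them is about to disturb another, we stop it and add its pending write to the other's collection.

**Theorem 4.1.** Consider a deterministic linearizable algorithm for FIFO work-stealing with weak multiplicity in which Steal takes at most $t\ge1$ steps, each a Read, a Write or a Swap. Its repetition number is at least $(n-1)/2^{4t2^t}$.

*Proof.* If the algorithm leaves some steps unordered, fix an order for them. We build a simple execution in phases.

A *candidate* is a thief that has not invoked Steal, together with a set of *covers*. The covers are stopped thieves that are about to apply Write or Swap to distinct objects. No two candidates share a cover. The *script* of a candidate $q$ consists of one step by each of its covers, followed by a solo Steal of $q$.

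An object that $q$ accesses in its script is *covered* if one of its covers modifies it, and *exposed* otherwise. We maintain that $q$ accesses every object that its covers modify. The *signature* of $q$ is the $t$-bit number whose $d$-th most significant bit is 1 exactly when $q$ has a $d$-th step and that step accesses a covered object. Scripts and signatures are evaluated at the beginning of each phase. Initially all $n-1$ thieves are candidates, without covers.

*One phase.* Suppose that the phase begins with $N$ candidates. Color the objects red or blue independently and uniformly. With probability at least $2^{-t}$, a given candidate has all its covered objects red and all its exposed objects blue. Fix a coloring for which this holds for $N'\ge N/2^t$ candidates, and discard the others.

The remaining candidates are *waiting*, and each *guards* its exposed objects. While there is a waiting candidate $q$, do the following.

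1. Remove $q$ from the candidates, so that it guards nothing. Execute its script until $q$ returns, or until it is about to apply Write or Swap to an object $Z$ guarded by some candidate $q'$.
2. In the latter case, stop $q$ and *promote* $q'$. Let $d$ be the first step at which $q'$ accesses $Z$ in its script. Candidate $q'$ keeps its covers of objects accessed before step $d$, drops its other covers, and gains $q$ as a cover. It is no longer waiting, and it now guards only the exposed objects that it accesses before step $d$.

Guarded objects are blue, while the covers executed in this phase modify red objects. Together with the stopping rule, this shows that no object changes while it is guarded. Each thief that is run therefore follows its script from the beginning of the phase.

Consider a promoted candidate, and let $d$ come from its last promotion. At the end of the phase, its script has the same first $d-1$ steps as before, with the same signature bits. Its $d$-th step now accesses a covered object. Thus its signature has increased.

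Each promotion shrinks the set that the candidate guards, so a candidate is promoted at most $t$ times in the phase. If $A$ thieves return and $B$ candidates are promoted, then at most $tB$ thieves are stopped, and $N'\le A+(t+1)B$. If $A\ge N'/2$, the construction ends. Otherwise the next phase begins with the promoted candidates, and there are $B\ge N/(2^{t+1}(t+1))$ of them.

Candidates in phase $j$ have signature at least $j-1$, so there are at most $2^t$ phases. In the last one, at least
$$\frac{n-1}{\bigl(2^{t+1}(t+1)\bigr)^{2^t}}$$
Steals run to completion, one after another.

*The tasks returned.* Define the *ancestors* of a Steal recursively. They are the Steal itself and the ancestors of every other Steal whose stored value it obtains. We disregard the value that a thief obtains in its step as a cover, since it takes no step afterwards.

A Steal invoked in phase $j$ obtains values from at most $t$ other Steals, all invoked in earlier phases. By induction, it has at most $(t+1)^{j-1}$ ancestors.

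Take a Steal that returns, and delete from the execution all Steals that are not its ancestors. Every remaining step obtains the same value as before, except possibly the last step of a cover. The result is therefore a simple execution. Complete its pending operations. By Lemma 2.3, the task returned is at most the number of ancestors, which is at most $(t+1)^{2^t}$.

Some task is thus returned by at least $(n-1)/(2^{t+1}(t+1)^2)^{2^t}$ pairwise non-concurrent Steals. The theorem follows from $2^{t+1}(t+1)^2\le2^{4t}$. ∎

**Remark 4.2.** The theorem does not extend to Compare&Swap. In WS-MULT, every MaxWrite of $h+1$ follows a MaxRead that returned $h$, so it can be replaced by one Compare&Swap from $h$ to $h+1$. This gives constant step complexity and repetition number 1.

## 5 A Tight Bound for Fence-Free Algorithms

The previous proof loses a fraction of its candidates in each of $2^t$ phases. When reads precede writes, this repeated loss can be avoided. Many thieves can read the value of a single delayed write before any of them writes, and all of them can then supply new delayed writes.

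We keep a *stock* of delayed writes for each frequently written register. The writes in a stock may carry different values, so we regard a read of that register as a random sample from the stock. We enlarge the collection of stocks until a random thief rarely reads a frequently written register that has none. At that point many thieves can run in sequence without affecting one another.

**Theorem 5.1.** Consider a deterministic linearizable Read/Write algorithm for FIFO work-stealing with weak multiplicity in which Steal has shape $(t,w)$, where $1\le w\le t$. Its repetition number is at least $n/2^{304tw}$.

We make no attempt to optimize the constant. Note that the number of writes in a batch is unrestricted.

### 5.1 Stocks and Runs

Pad Steal with reads of a dummy register and with empty batches, so that it has exactly $t$ reads and $w$ batches. The first Steal of a thief is then a decision tree of depth $t$, whose leaves specify the batches and the response. Extend the tree arbitrarily to sequences of values that occur in no execution. Set
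$$T=64\cdot3^t,\qquad \eta=T^{-19},\qquad M=T^6\eta^{-w},\qquad K=\lfloor (n-1)/T^2\rfloor .$$
We use the inequalities $t+1\le T/64$, $\;tw\le t^2\le T/64$ and $T\le2^{8t}$. If $K=0$, then $n\le T^2$ and the theorem is trivial. Otherwise, form $K$ disjoint *teams* of $T^2$ thieves each, and ignore the remaining thieves.

An *entry* for a register $Z$ is a write to $Z$ in the batch at which some thief has been stopped. A stopped thief takes no steps except the entries that we choose to perform. Since a batch is unordered, an entry remains available until it is performed.

A *block* is a set of $T^2$ entries for one register. A *stock of size $s$* consists of $ts$ disjoint blocks for one register, with $s$ of them assigned to each position $d\in\{1,\dots,t\}$.

After the owner has inserted $n$ tasks, we extend the execution in $T$ randomized *stages*. At the beginning of stage $i$, the following hold.

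- Every Steal invoked so far has finished its reads.
- Every register is either *plain* or *stocked*. A stocked register has a stock.
- Each team, and each block of a stock, has at most $i-1$ members marked *spent*. Unspent thieves have not invoked Steal, and unspent entries have not been performed.

Initially all registers are plain and nothing is spent. The rest of this subsection refers to the beginning of stage $i$.

A *random run* is obtained by choosing a uniform team and a uniform thief in it, and following that thief's decision tree. A read of a plain register returns its current value. If the $d$-th read is of a stocked register, we choose a uniform block for position $d$ and a uniform entry in it, and return the value of that entry. Spent thieves and entries may be chosen.

A *run* is an outcome of these choices. It describes a possible behavior and is not itself part of the execution. There are finitely many runs, and $D_i$ denotes their distribution.

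Let $\rho_i(Z)$ be the expected number of reads of $Z$ under $D_i$, and let $\mu_i(Z)=\rho_1(Z)+\dots+\rho_i(Z)$. Then
$$\sum_Z\rho_i(Z)=t,\qquad \sum_Z\mu_i(Z)\le tT .$$

A register may become too popular for its stock. A register $Z$ with a stock of size $s$ is *overloaded* if $K\mu_i(Z)>T^3Ms$. For every block $B$ of a stocked register $Z$ that is not overloaded,
$$\Pr_{D_i}[\text{the run chooses }B]\le\rho_i(Z)/s\le T^3M/K. \tag{1}$$

We next define the *usable* runs. Start with the set of runs that have an unspent thief, choose only unspent entries, and read no overloaded register. For a plain register $Z$, let $\omega(Z,\ell)$ be the probability that a random run belongs to the current set and writes $Z$ in batch $\ell$. While some pair satisfies $0<\omega(Z,\ell)<\mu_i(Z)/T^2$, remove from the set all runs that write $Z$ in batch $\ell$.

The runs that remain are usable, and $\omega_i$ denotes the final value of $\omega$. Thus
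$$\omega_i(Z,\ell)=0\quad\text{or}\quad\omega_i(Z,\ell)\ge\mu_i(Z)/T^2 . \tag{2}$$
Each pair causes at most one removal. The removed runs therefore have total probability at most $w\cdot tT/T^2\le1/64$.

Finally, a plain register $Z$ is *hot* if $K\omega_i(Z,\ell)\ge T^8M$ for some $\ell$. Let $u_i$ be the probability under $D_i$ that the run reads a hot or an overloaded register. Our goal is to reach a stage in which $u_i$ is small.

### 5.2 One Stage

Stage $i$ has four parts.

1. **Sampling.** Independently choose a uniform *representative* of every team and of every block. For each team $a$, generate a run $\alpha_a$ of its representative. At each read of a stocked register, this run independently chooses a uniform block for that position and takes the block's representative. Also give each team an independent *level* $\lambda_a\in\{1,\dots,w\}$, with $\Pr[\lambda_a\ge\ell]=\eta^{\ell-1}$.

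2. **Reading.** The thieves whose runs $\alpha_a$ are usable invoke Steal. For $d=1,\dots,t$, they perform their $d$-th reads as follows. Those reading plain registers do so. Then, for each block that some of them chose at position $d$, we perform its representative and immediately let those thieves read. No plain register changes during this part, so each thief follows its run.

3. **Writing.** The thief of each usable $\alpha_a$ performs batches $1,\dots,\lambda_a-1$ and is stopped. Its writes in batch $\lambda_a$ are *new entries*.

4. **Updating.** All representatives are marked spent. Every overloaded register loses its stock and becomes plain. For each register $Z$ that was plain at the beginning of the stage, let $s=\lfloor K\mu_i(Z)/M\rfloor+1$. If there are at least $tT^2s$ new entries for $Z$, then $Z$ receives a stock of size $s$ made of them.

The three invariants are preserved. Each block belongs to one position, so a run chooses it at most once. Consequently, the average of the distributions of the $K$ runs $\alpha_a$ is exactly $D_i$.

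A register is *switched* in stage $i$ if it changes from plain to stocked or from stocked to plain. It is *damaged* if it is plain, is written in part 3, and is not switched. A register that is neither switched nor damaged keeps its value if it is plain, and keeps its stock otherwise.

**Lemma 5.2.** A usable run of stage $i$ returns a task in $\{1,\dots,i\}$.

*Proof.* We use induction on $i$. From the beginning of stage $i$, execute the run, performing each of its entries just before the corresponding read. Then complete all pending Steals. Those Steals had finished their reads along usable runs of earlier stages, so they return tasks below $i$. Lemma 2.3 gives the claim. ∎

**Lemma 5.3.** Fix the outcome of the stages before $i$, and let $Z$ be a plain register.

(a) If $Z$ is hot, it is switched in stage $i$ with probability at least $1-T^{-4}$.

(b) $Z$ is damaged in stage $i$ with probability at most $T^{-3}$.

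*Proof.* Consider a batch index $\ell$ with $y=K\omega_i(Z,\ell)>0$. No usable run writes $Z$ in a batch for which this quantity is zero. Let $p=\Pr[\lambda_a=\ell]$. Since $p\ge\eta^{\ell-1}/2$, we have
$$p\ge\eta^w=T^6/M,\qquad \Pr[\lambda_a>\ell]\le2\eta p .$$

Let $I_a$ indicate that $\alpha_a$ is usable and writes $Z$ in batch $\ell$, and let $Y=\sum_aI_a$. Let $F$ count the teams with $I_a=1$ and $\lambda_a=\ell$. Then $\mathbb E Y=y$ and $\mathbb E F=py$, and there are at least $F$ new entries for $Z$. By (2), the number of entries needed to switch $Z$ is at most
$$T^3\bigl(T^2y/M+1\bigr). \tag{3}$$

*Suppose that $Z$ is hot,* and choose $\ell$ with $y\ge T^8M$. We bound the variance of $F$.

Condition on a value of $\alpha_a$ with $I_a=1$. This fixes the representatives of team $a$ and of a set $\mathcal B$ of at most $t$ blocks, all of which satisfy (1). For $a'\ne a$, every value of $\alpha_{a'}$ that avoids $\mathcal B$ keeps its unconditional probability. Hence the probability $q_{a'}$ that $\alpha_{a'}$ chooses a block of $\mathcal B$ is also unchanged, and
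$$\Pr[I_{a'}=1\mid\alpha_a]\le\Pr[I_{a'}=1]+q_{a'} .$$
By (1), $\sum_{a'\neq a}q_{a'}\le tT^3M$. Therefore $\sum_{a\ne a'}\mathbb E[I_aI_{a'}]\le y(y+tT^3M)$. The levels are independent of each other and of the runs, so
$$\operatorname{Var}F\le py+p^2y\,tT^3M .$$
Chebyshev's inequality gives
$$\Pr[F<py/2]\le\frac4{py}+\frac{4tT^3M}{y}\le\frac{4+4tT^3}{T^8}\le T^{-4}.$$
Moreover, $py/2\ge T^6y/(2M)\ge 2T^5y/M$, which is at least (3). This proves (a), and also (b) for hot registers.

*Suppose that $Z$ is not hot.* Then (3) is at most $T^3(T^{10}+1)\le T^{14}/2$. Condition on all the runs $\alpha_a$, so that $F$ is binomial with parameters $Y$ and $p$.

- If $pY\ge T^{14}$, then by Chebyshev's inequality $Z$ fails to be switched with probability at most $4T^{-14}$.
- If $pY<T^{14}$, then the probability that any of these $Y$ thieves performs batch $\ell$ is at most $2\eta pY\le2T^{-5}$.

In both cases, the probability that $Z$ is written in batch $\ell$ and is not switched is at most $T^{-4}$. Summing over at most $w\le T$ values of $\ell$ proves (b). ∎

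### 5.3 Reaching a Stage with Enough Stocks

If each register were switched at most twice, the path of a fixed reader could change only about $3^t$ times. A register can be switched more often than that. However, all but its last two switches occur while it has received only a tiny part of its total read probability, so a random reader is unlikely to meet them.

**Lemma 5.4.** There are a stage $i\le T$ and an outcome of the preceding stages for which $u_i\le1/16$.

*Proof.* Let $\sigma_i$ be the probability under $D_i$ that the run reads a register switched in stage $i$. This quantity depends on the outcome of that stage. An overloaded register is always switched, and by Lemma 5.3(a) a hot one is switched with probability at least $1/2$. Hence
$$\mathbb E\sigma_i\ge\tfrac12\,\mathbb E u_i . \tag{4}$$

Fix an outcome of all $T$ stages. We couple $D_1,\dots,D_T$ as follows. Choose one uniform thief from the teams. For every stock that is ever created and every position $d$, independently choose one uniform entry from its blocks for position $d$. For each $i$, these choices determine a run $\gamma_i$ with distribution $D_i$.

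Call stage $i$ *early for* $Z$ if $\mu_i(Z)\le\mu_T(Z)/T^3$. Call the choices *exceptional* if, for some $i$, the run $\gamma_i$ reads a register $Z$ such that stage $i$ is early for $Z$ or $Z$ is damaged in stage $i$.

The stages that are early for $Z$ form an initial segment, so the sum of $\rho_i(Z)$ over them is at most $\mu_T(Z)/T^3$. The choices are therefore exceptional with probability at most $t/T^2+\Delta$, where
$$\Delta=\sum_{i=1}^T\ \sum_{Z\text{ damaged in stage }i}\rho_i(Z).$$

Suppose that $Z$ receives a stock of size $s$ in a stage $i$ that is not early for it. Then
$$K\mu_T(Z)<T^3K\mu_i(Z)<T^3Ms,$$
so $Z$ is never overloaded afterwards. The two kinds of switch alternate, and hence $Z$ is switched at most twice in stages that are not early for it. Let $e_i(Z)\in\{0,1,2\}$ count those switches that occur before stage $i$. Let $v_i\in\{0,1,2\}^t$ list the values of $e_i$ on the registers read by $\gamma_i$, in order.

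Assume that the choices are not exceptional, and let $i<T$. If $\gamma_i$ reads no register switched in stage $i$, then $\gamma_{i+1}$ reads the same registers and values, and $v_{i+1}=v_i$.

Otherwise, let $d$ be the first position at which $\gamma_i$ reads a switched register. The two runs obtain the same first $d-1$ values, so they read the same first $d$ registers. The first $d-1$ coordinates of $v_i$ and $v_{i+1}$ agree, and the $d$-th increases by one. Thus $v_{i+1}$ is lexicographically larger than $v_i$.

Counting stage $T$ as well, there are at most $3^t$ stages $i$ in which $\gamma_i$ reads a switched register. For exceptional choices there are at most $T$. Averaging over the choices gives
$$\sum_{i=1}^T\sigma_i\le3^t+T\bigl(t/T^2+\Delta\bigr).$$

Now take expectations over the outcome of the stages. The function $\rho_i$ is determined before stage $i$, so Lemma 5.3(b) gives $\mathbb E\Delta\le t/T^2$. By (4),
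$$\sum_{i=1}^T\mathbb E u_i\le2\bigl(3^t+2t/T\bigr)\le4\cdot3^t=T/16 .$$
Some $i$ therefore has $\mathbb E u_i\le1/16$, and the lemma follows. ∎

### 5.4 Repeating a Task

*Proof of Theorem 5.1.* Stop the construction at the beginning of a stage $i$ with $u_i\le1/16$, as provided by Lemma 5.4.

Call a run *good* if it is usable and reads no hot register. A random run chooses a spent thief or entry with probability at most $(t+1)T/T^2\le1/64$. Including the runs removed to obtain (2), it fails to be good with probability at most
$$u_i+\tfrac1{64}+\tfrac1{64}\le\tfrac18 .$$

Two runs *clash* if both are good and at least one of the following holds:

- they have the same thief;
- they choose a common block;
- one writes a plain register that the other reads.

A good run chooses at most $t$ blocks, all of which satisfy (1). It also reads at most $t$ plain registers, none of them hot. For each of these, an independent run is usable and writes it with probability less than $wT^8M/K$. Two independent runs therefore clash with probability at most
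$$\frac{1+tT^3M+2twT^8M}{K}\le\frac{4t^2T^8M}{K}\le\frac{T^9M}{16K}.$$

Draw $N=\lceil K/(T^9M)\rceil$ independent runs from $D_i$. Each is good and clashes with none of the other $N-1$ with probability at least $1-1/8-1/16>1/2$. Hence there exist at least $N/2$ good runs, no two of which clash.

Execute these runs one after another, each from its invocation to its response. Just before each read of a stocked register, perform the entry that the run chose. The thieves and entries are unspent and distinct, so this is possible.

The entries modify only stocked registers, and no run writes a plain register that another reads. Every read therefore returns the value prescribed by its run. By Lemma 5.2, all these Steals return tasks in $\{1,\dots,T\}$.

Since $K\ge1$, we have $K\ge n/(4T^2)$. Some task is thus returned by at least
$$\frac N{2T}\ \ge\ \frac{K}{2T^{10}M}\ \ge\ \frac{n}{8T^{12}M}\ \ge\ \frac n{T^{19w+19}}\ \ge\ \frac{n}{2^{304tw}}$$
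pairwise non-concurrent Steals. ∎

**Corollary 5.5.** Let $2\le k\le n$, and consider deterministic linearizable Read/Write algorithms for FIFO work-stealing with weak multiplicity whose repetition number is at most $k$.

1. Among fence-free algorithms, the optimal worst-case step complexity is $\Theta(1+\log(n/k))$. The same holds if Steal may follow its reads with any fixed number of batches.
2. If Steal performs all its reads before its writes, its worst-case step complexity is $\Omega(\sqrt{\log(n/k)})$.

*Proof.* Suppose that Steal takes at most $t$ steps and has at most $w$ nonempty batches. We may take $w\le t$, and Theorem 5.1 gives $tw\ge\log(n/k)/304$. This proves both lower bounds. The upper bound is Theorem 3.1. ∎

## 6 Final Discussion

For deterministic fence-free Read/Write algorithms, limiting a task to $k\ge2$ non-concurrent extractions costs $\Theta(1+\log(n/k))$ steps. In particular, repetition numbers $2$ and $n^{0.99}$ have the same asymptotic cost. With a constant number of steps, neither fences nor Swap improve on the repetition number of WS-WMULT by more than a constant factor.

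The bounds count extractions, and they rely on the requirement that Steal return a task while unextracted tasks remain. They do not apply to interfaces in which Steal may abort under contention. An application of WS-REP can also skip any task returned in Line 12, since that task is known to have been claimed already. The constants in the lower bounds are large, so the results are asymptotic.

The main open question is whether ordering instructions reduces the cost. In Section 5, each additional batch loses a factor $2^{O(t)}$, because a thief must perform its earlier batches before a later one can supply entries. A read after a write causes a further difficulty, since thieves that share an entry can then detect each other. For algorithms using Read, Write and Swap with arbitrary fences, the step complexity of repetition number 2 lies between $\Omega(\log\log n)$ and $O(\log n)$.
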